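# Recognizing Fixed Dimensional Generalized Linear Programs is NP-hard

Claude

*Autonomous unpublished manuscript*

**Abstract**

Amenta asked for a characterization of the Helly systems that admit an objective function making them fixed dimensional Generalized Linear Programming, or GLP, problems. We prove a lower bound on any such characterization. For every constant $D\ge 3$, given a finite set system with Helly number two, it is NP-hard to tell whether it admits an objective function of combinatorial dimension at most three or admits none of dimension at most $D$. So, unless NP = coNP, no family of efficiently checkable obstructions describes the fixed dimensional problems, even with an arbitrary loss in the dimension. The same gap holds for the collapsibility number of a clique complex given by its maximal faces. The construction also shows, unconditionally, that the Locality Condition alone can raise the dimension from three to any prescribed value.

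## 1 Introduction

The abstract framework of Sharir and Welzl [SW92] carries the randomized algorithms for fixed dimensional linear programming [C95], [MSW96] over to many non-linear problems. To use it, one must supply an objective function. Amenta [A94] showed that the constraints of a fixed dimensional GLP problem always obey a Helly-type theorem, and that many Helly-type theorems can in turn be equipped with objective functions. She also showed that some cannot. The facets of the $n$-cube have Helly number two, but every objective function for them has combinatorial dimension $n$. The main question she left open is which Helly systems admit an objective function of fixed dimension.

The cube suggests what an answer might look like. Is there a list of obstructions whose absence guarantees a low-dimensional objective function? Is there a tractable invariant, finer than the Helly number, that is bounded exactly when the dimension is? For this purpose the invariant need not determine the dimension. Any bound in each direction would do.

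Two lines of later work come close to these questions. Gärtner, Matoušek, Rüst and Škovroň [GMRS08] characterized GLP problems as acyclic violator spaces. That result begins with a given violation relation, while Amenta's question asks whether a suitable one exists. Tancer [T10] studied Wegner's $d$-collapsibility [Weg75], whose connection with GLP was used by Matoušek [M09]. He proved that it is decidable in polynomial time for $d\le2$ and NP-complete for $d\ge4$. This concerns one exact threshold at a time, and leaves room for a characterization with some loss in the dimension. Also, a lower bound on collapsibility does not by itself exclude degenerate objective functions.

In this paper we show that, for finite set systems in general, both questions have negative answers under the usual complexity assumptions.

## 2 Definitions and Background

A *set system* $(X,H)$ is a finite nonempty set $X$ with a family $H$ of subsets of $X$. As input to an algorithm, it is given by its incidence matrix. A subfamily *intersects* when its members have a common point; the empty subfamily intersects. The system has *Helly number two* when every pairwise intersecting subfamily intersects. We write $G+h$ and $G-h$ for adding and removing an element.

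An *objective function for $H$* is a map $w$ from subfamilies of $H$ to a totally ordered set with maximum $\Omega$, such that $w(G)=\Omega$ exactly when $G$ fails to intersect, and such that:

1. Monotonicity: if $F\subseteq G$, then $w(F)\le w(G)$.
2. Locality: if $F\subseteq G$ and $w(F)=w(G)$, then $F$ and $G$ have the same violators.

Here $h$ *violates* $G$ when $w(G+h)>w(G)$. A *basis* is a subfamily $B$ with $w(B-h)<w(B)$ for all $h\in B$. Every $G$ contains a basis of the same value, called a basis *for* $G$. The *combinatorial dimension* of $w$ is the largest size of an intersecting basis. We write $\delta(H)$ for the least combinatorial dimension of an objective function for $H$.

The *nerve* of $H$ is the simplicial complex of its intersecting subfamilies. It determines $\delta(H)$. We identify a graph $\Gamma$ with its complex of cliques. This complex is the nerve of a system with Helly number two: let $X$ be any list of cliques that includes the singletons and the maximal cliques, and represent each vertex by the members of $X$ containing it. So we may speak of objective functions for $\Gamma$, and of $\delta(\Gamma)$.

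A nonempty face $B$ of a complex $K$ is *free* if it lies in a unique maximal face. To *collapse at $B$* is to delete all faces containing $B$. We write $K\searrow_d K'$ if $K'$ results from a sequence, possibly empty, of collapses at free faces with at most $d$ vertices. The complex is *$d$-collapsible* if $K\searrow_d\{\emptyset\}$. For a vertex set $S$, the complex $K-S$ consists of the faces disjoint from $S$.

Our reduction starts from *label cover*. An instance $\Phi$ is a bipartite graph on $U\cup Y$ with a map $\pi_{uy}:\mathbb Z_m\to\mathbb Z_m$ for each edge $uy$. A labeling $f$ satisfies this edge if $\pi_{uy}(f(u))=f(y)$. The *value* of $\Phi$ is the largest fraction of edges that one labeling satisfies, and $\Phi$ is *satisfiable* if its value is one.

**Theorem (PCP and parallel repetition [AS98], [ALMSS98], [R98])** *For $0<\epsilon<1/2$, a 3SAT formula of size $n$ can be converted in time $n^{O(\log(1/\epsilon))}$ into a label cover instance with $m\le\epsilon^{-O(1)}$ labels. The instance is satisfiable if the formula is, and otherwise has value less than $\epsilon$.*

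By duplicating labels we may assume $m\ge4$. We use the low value only through the following standard consequence, of the kind found in Feige's work on set cover [F98].

**Observation 2.1** *Let $t\ge2$ and $r\ge1$, and let $\Phi$ have value less than $1/((t-1)r^2)$. Give each $u\in U$ a set $L_u$ of at most $r$ labels. Then some $y\in Y$ has neighbors $u_1,\dots,u_t$ for which the sets $\pi_{u_iy}(L_{u_i})$ are pairwise disjoint.*

**Proof:** We may assume that no $L_u$ is empty. Suppose the conclusion fails. For each $y$, take a maximal collection of neighbors with pairwise disjoint images, and let $L_y$ be the union of these images. Then $|L_y|\le(t-1)r$, and $L_y$ meets $\pi_{uy}(L_u)$ for every neighbor $u$. Labeling each vertex at random from its set satisfies each edge with probability at least $1/((t-1)r^2)$, a contradiction. □

## 3 Statement of Results

**Theorem 3.1 (Main Theorem)** *For every fixed $D\ge3$, it is NP-hard to distinguish the following two cases for a set system $(X,H)$ with Helly number two:*

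1. *the nerve of $H$ is 3-collapsible, and hence $\delta(H)\le3$;*
2. *$\delta(H)>D$.*

Let $\kappa$ assign a nonnegative integer to each set system with Helly number two. Say that $\kappa$ *characterizes fixed dimension* if, on every class of such systems, $\kappa$ is bounded exactly when $\delta$ is bounded.

**Corollary 3.2** *If $\kappa$ characterizes fixed dimension, then for some constant $c$ it is NP-hard to decide whether $\kappa\le c$. In particular, unless NP = coNP, the systems with $\kappa>c$ cannot all be certified by polynomial-size obstructions checkable in polynomial time.*

The Main Theorem also settles the complexity of the exact problem for $d\ge3$. Under a stronger assumption, it gives a gap that grows with the input.

**Corollary 3.3** *For every fixed $d\ge3$, deciding whether $\delta(H)\le d$ is NP-complete. Moreover, there is a constant $\gamma>0$ such that, unless NP has quasi-polynomial time algorithms, no polynomial time algorithm distinguishes $\delta(H)\le3$ from $\delta(H)>\max\{3,\gamma\sqrt{\log\log|H|}\}$.*

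Next we have a consequence for collapsibility.

**Corollary 3.4** *For every fixed $D\ge3$, given a clique complex by its maximal faces, it is NP-hard to distinguish the case that it is 3-collapsible from the case that it is not $D$-collapsible.*

Here three cannot be lowered to two unless P = NP, since 2-collapsibility can be tested greedily [T10]. Our input format is more succinct than that of [T10], where all faces are listed.

Our last result needs no complexity assumption. It says that a family can have small, monotone certificates that locate a common point, and still be arbitrarily far from a GLP problem.

**Theorem 3.5** *For every $D$ there is a set system with Helly number two and $\delta(H)>D$ that admits a function $w$ with the following properties. It takes the value $\Omega$ exactly on the non-intersecting subfamilies, it meets the Monotonicity Condition, and its intersecting bases have size at most three. For each value $\lambda\ne\Omega$, there is one point that lies in $\bigcap G$ for all $G$ with $w(G)=\lambda$.*

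The proof of the Main Theorem builds graphs $\Gamma_1,\dots,\Gamma_{D+1}$ from a label cover instance. Each round joins many copies of $\Gamma_j$ into a *cell*, and then arranges many cells in a *ring*. If the instance has low value, an objective function of dimension $j$ would have to increase forever around the ring, so the dimension goes up by one. If the instance is satisfiable, a satisfying labeling lets us cut the ring at any layer and collapse it in dimension three. The choice of layer then plays the role of a label in the next round.

Sections 4, 5 and 6 collect tools. Sections 7 and 8 construct cells and rings, and Sections 9 and 10 prove the results.

## 4 Two consequences of Locality

Fix an objective function $w$, and write $F\sim G$ when $F$ and $G$ have the same violators. This is an equivalence relation. By Locality, nested subfamilies of equal value are equivalent. The next observation is standard; see [GMRS08].

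**Observation 4.1** *If no member of $F$ violates $G$, then $w(F\cup G)=w(G)$. Consequently, $F\sim G$ implies $w(F)=w(F\cup G)=w(G)$.*

**Proof:** Add the members of $F$ to $G$ one at a time. By Locality, neither the value nor the set of violators changes. For the second statement, no member of a subfamily violates that subfamily, so the first statement applies in both directions. □

**Lemma 4.2** *Let $w$ be an objective function of dimension at most $j$ for a graph. Let $A$ be a clique, and let $\Gamma$ be an induced subgraph, disjoint from $A$ and completely joined to it. If $\delta(\Gamma)\ge j$, then $\Gamma$ has a clique $G$ of size $j$ with $w(G)=w(A\cup G)$.*

**Proof:** The map $F\mapsto w(A\cup F)$ is an objective function for $\Gamma$, so it has an intersecting basis $G$ with $|G|\ge j$. Let $B$ be a basis for $A\cup G$ under $w$. Every $g\in G$ belongs to $B$, since otherwise $w(B)\le w(A\cup(G-g))<w(A\cup G)$. As $|B|\le j$, we get $B=G$. □

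A *transversal* of disjoint sets $G_1,\dots,G_t$ consists of one element from each.

**Lemma 4.3** *Let $w$ be an objective function of dimension at most $j$ for a graph. Let $G_1,\dots,G_{j+1}$ be disjoint nonempty sets whose union is a clique. Then there are a transversal $T$ and an index $i$ with $w(T)=w(T\cup G_i)$.*

**Proof:** Choose a transversal $T$ of largest value, and a basis $B$ for $T$. Since $|B|\le j$, some $G_i$ is disjoint from $B$. For each $g\in G_i$, the set $B+g$ lies in a transversal, so $w(B+g)\le w(T)=w(B)$. Thus no member of $G_i$ violates $B$. Since $B\sim T$, none violates $T$, and Observation 4.1 applies. □

## 5 Objective functions from collapses

All our upper bounds on $\delta$ come from the following lemma. A related correspondence appears in [M09].

**Lemma 5.1** *If the nerve of $H$ is $d$-collapsible, then $\delta(H)\le d$.*

**Proof:** Suppose there are $k$ collapses, and that the $i$th is at $B_i$, with unique maximal face $F_i$. It deletes exactly the sets $G$ with $B_i\subseteq G\subseteq F_i$. Give these sets the value $-i$. Give $\emptyset$ the value $-k-1$, and give non-faces the value $\Omega$.

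A face is deleted no later than its subsets, so Monotonicity holds. Every set deleted in step $i$ has violators $H\setminus F_i$, so Locality holds. The intersecting bases are $\emptyset$ and the $B_i$. □

We need two simple facts about collapses. An edge of a graph is free exactly when the common neighbors of its endpoints form a clique. Collapsing at such an edge just deletes it from the graph.

**Lemma 5.2** *Partition the vertices of a graph into classes, and call an edge* crossing *if it joins different classes. Suppose all crossing edges are free. Then, for any vertex set $Z$, the crossing edges that meet $Z$ can be deleted by collapsing at them in a suitable order.*

**Proof:** Take $s\in Z$ and delete its crossing edges one at a time. The common neighborhood of such an edge does not contain $s$, so it remains a clique during these deletions. Afterwards $s$ has neighbors in only one class, and so lies in the common neighborhood of no crossing edge. Hence all remaining crossing edges are still free, and we go on to the next vertex of $Z$. □

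The second fact is a device used in [T10].

**Lemma 5.3** *If $K\searrow_3K-S$, then $K$ can be collapsed to $K-S$ together with the vertices of $S$ as isolated points, using only free faces of size two or three that meet $S$.*

**Proof:** Every free face in the given sequence meets $S$, since the faces disjoint from $S$ survive. Replace each collapse at a single vertex $s$, with maximal face $F$, by collapses at the edges $\{s,v\}$ for $v\in F-s$. This leaves $s$ isolated and does not affect the later steps. □

## 6 Coloring a grid

A *line in direction $i$* of the grid $[q]^t$ is obtained by fixing all coordinates except the $i$th. A *cylinder intersection* is a set $C_1\cap\dots\cap C_t$, where $C_i$ is a union of lines in direction $i$. The next lemma is an application of the discrepancy method of Babai, Nisan and Szegedy [BNS92].

**Lemma 6.1** *Given $t\ge2$ and $P\ge1$, there are $q\le2t(2P^2)^{2^t}$ and a coloring $\chi:[q]^t\to[P]$, computable in time polynomial in $q^t$, with the following property. Whenever cylinder intersections $E_1,\dots,E_P$ cover the grid, some point $z$ lies in $E_{\chi(z)}$.*

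**Proof:** Let $q$ be the least power of two exceeding $t(2P^2)^{2^t}$, and identify $[q]$ with the field $\mathbb F_q$. Choose $\rho$ with $P\le2^\rho<2P$, a linear surjection $\varphi:\mathbb F_q\to\mathbb F_2^\rho$, and any surjection $\theta:\mathbb F_2^\rho\to[P]$. Put $\chi(z)=\theta(\varphi(z_1z_2\cdots z_t))$.

Let $E$ be a cylinder intersection and $\psi$ a nontrivial additive character of $\mathbb F_q$. Apply the Cauchy–Schwarz inequality once for each coordinate. The $i$th application duplicates $z_i$ and discards the factors coming from $C_i$, which do not depend on $z_i$. This gives
$$
\Big|\mathbb E_z\,1_E(z)\,\psi(z_1\cdots z_t)\Big|^{2^t}\le \mathbb E_{z,z'}\,\psi\Big(\prod_{i=1}^t(z_i+z_i')\Big).
$$
Averaging over the last coordinate shows that the right side is the probability that $z_i=z'_i$ for some $i<t$. This is at most $t/q$. So the average on the left has absolute value less than $1/(2P^2)$.

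One of the covering sets, say $E_k$, has density at least $1/P$. By Fourier inversion on $\mathbb F_2^\rho$, the points of $E_k$ with any prescribed value of $\varphi(z_1\cdots z_t)$ have density at least
$$
2^{-\rho}\Big(\frac1P-\frac{2^\rho}{2P^2}\Big)>0.
$$
Hence $E_k$ contains a point of color $k$. □

## 7 Cells

Fix a label cover instance $\Phi$ with label set $\mathbb Z_m$, where $m\ge4$.

**Definition 7.1** *A* listed graph *is a graph $\Gamma$ with a set $L(v)\subseteq\mathbb Z_m$ at each vertex. We write $L(G)=\bigcup_{v\in G}L(v)$ and $S_a(\Gamma)=\{v\mid a\in L(v)\}$. The listed graph is* flexible *if, for every label $a$,*
$$
\Gamma\searrow_3\Gamma-S_a(\Gamma)\searrow_2\{\emptyset\}.
$$

A flexible graph is thus 3-collapsible, and we can confine the steps of size three to faces meeting any one of the sets $S_a(\Gamma)$.

Let $\Gamma$ be a listed graph, let $j\ge1$, and put $t=j+1$. A *pattern* is a sequence $((u_1,G_1),\dots,(u_t,G_t))$ such that

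- each $G_i$ is a clique of size $j$ in $\Gamma$, and
- the vertices $u_1,\dots,u_t\in U$ have a common neighbor $y$ for which the sets $\pi_{u_iy}(L(G_i))$ are pairwise disjoint.

Assume that a pattern exists, and apply Lemma 6.1 with the patterns as colors.

**Definition 7.2** *The* cell graph *$M$ contains a separate copy of $\Gamma$, with its lists, for each pair $(\ell,u)$ in which $\ell$ is a line of $[q]^t$ and $u\in U$. These copies are the* blocks.

*Let $z$ be a grid point with $\chi(z)=((u_1,G_1),\dots,(u_t,G_t))$, and let $\ell_i(z)$ be the line through $z$ in direction $i$. For each $i$, take the copy of $G_i$ in the block $(\ell_i(z),u_i)$. The union of these $t$* parts *is the* joint *$J_z$. We add edges to make every joint a clique. A* port *is a transversal of the parts of a joint.*

Each block is an induced subgraph of $M$. We call the edges between different blocks *crossing*.

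**Observation 7.1** *A clique of $M$ that meets at least two blocks lies in exactly one joint. In particular, every crossing edge is free.*

**Proof:** If two blocks are joined by an edge, their lines have different directions and meet in a point $z$. The only joint meeting both blocks is $J_z$. Grid lines of distinct directions that meet pairwise all pass through one point. So the crossing edges of the clique all belong to the same joint, and they cover its vertices. □

When $\Phi$ has low value, the joints cannot be avoided.

**Lemma 7.2** *Suppose the lists of $\Gamma$ have size at most $2(j-1)$, the graph $\Gamma$ has a clique of size $j$, and $\Phi$ has value less than $1/(4j^7)$. Then a pattern exists. Moreover, if one clique of size $j$ is chosen in each block of $M$, then some joint has only chosen cliques as its parts.*

**Proof:** Observation 2.1 applies with $r=2j^3$. Taking every $L_u$ to be $L(G)$, for one clique $G$ of size $j$, shows that a pattern exists.

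Let $G(\ell,u)$ be the clique of $\Gamma$ whose copy is chosen in the block $(\ell,u)$. For a pattern $\sigma=((u_i,G_i))_{i\le t}$, put
$$
E_\sigma=\{z\mid G(\ell_i(z),u_i)=G_i\text{ for all }i\}.
$$
This is a cylinder intersection. To see that these sets cover the grid, fix $z$ and let $L_u=\bigcup_iL(G(\ell_i(z),u))$. Then $|L_u|\le(j+1)\cdot j\cdot2(j-1)\le r$. Observation 2.1 supplies $u_1,\dots,u_t$ such that $\sigma=((u_i,G(\ell_i(z),u_i)))_{i\le t}$ is a pattern, and $z\in E_\sigma$.

By Lemma 6.1, some $z$ lies in $E_{\chi(z)}$. The parts of $J_z$ are then all chosen cliques. □

When $\Phi$ is satisfiable, we can carry out all the steps of size three while keeping every port.

**Lemma 7.3** *Suppose $\Gamma$ is flexible and $\Phi$ is satisfiable. Then $M$ is flexible, and $M\searrow_3M^\circ$ for a 2-collapsible complex $M^\circ$ that contains every port.*

**Proof:** Choose any label $a_\beta$ for each block $\beta$, and let $Z$ be the union of the sets $S_{a_\beta}(\beta)$. We claim that
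$$
M\searrow_3M-Z\searrow_2\{\emptyset\}.\tag{1}
$$
Delete the crossing edges that meet $Z$, by Lemma 5.2. Every face meeting $Z$ now lies in a block, so we can collapse each block $\beta$ to $\beta-S_{a_\beta}(\beta)$. This leaves $M-Z$. Its crossing edges are free, so we can delete them all, and then 2-collapse what remains of each block. This proves (1). Taking all $a_\beta$ equal shows that $M$ is flexible.

Now let $f$ be a satisfying labeling, and give the block $(\ell,u)$ the label $f(u)$. Consider a joint with pattern $((u_i,G_i))_{i\le t}$ and common neighbor $y$. If its $i$th part meets $Z$, then $f(u_i)\in L(G_i)$, and so $f(y)\in\pi_{u_iy}(L(G_i))$. These sets are pairwise disjoint. Hence *at most one part of each joint meets $Z$*.

Call an edge *marked* if it lies in a block and meets $Z$. Let $M^\circ$ be the graph $M$ without its marked edges. The edges of a port are all crossing, so $M^\circ$ contains every port.

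We collapse $M$ to $M^\circ$ in two stages. First consider a joint $J$ with a part $G$ that meets $Z$. Apply Lemma 5.2 to the complete graph on $G$, whose classes are $G\setminus Z$ and the single vertices of $G\cap Z$. This orders the marked edges in $G$ as $e_1,e_2,\dots$ so that, once the earlier ones are deleted, $e_k$ lies in a unique maximal clique $F_k$ within $G$. Write $J\setminus G=\{v_1,\dots,v_s\}$. For $i=1,\dots,s$, collapse at $e_1+v_i,e_2+v_i,\dots$ in turn. By Observation 7.1, all faces containing $e_k+v_i$ lie in $J$. At its turn, its unique maximal face is $F_k\cup\{v_i,\dots,v_s\}$. Doing this for every such joint deletes exactly the faces that contain a marked edge and meet at least two blocks.

In the second stage, apply Lemma 5.3 in each block. Every free face it uses contains a marked edge, so all faces containing it now lie in that block. The steps are therefore valid in the whole complex, and they leave $M^\circ$.

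It remains to collapse $M^\circ$. An edge of $M^\circ$ at a vertex $x\in Z$ is crossing. Let $J$ be its joint and $G$ the part containing $x$. As $x$ has no neighbors left in $G$, the common neighborhood of the edge lies in $J\setminus G$, which is a clique disjoint from $Z$. So the edges meeting $Z$ are free, and stay free as we delete them. We then delete the isolated vertices of $Z$ and are left with $M-Z$, which is 2-collapsible by (1). □

## 8 Rings

Let $p$ be the least prime that is at least the number of ports of $M$. List the ports as $T_\zeta$, $\zeta\in\mathbb F_p$, with repetitions allowed. For $b=(b_0,b_1,b_2,b_3)\in\mathbb F_p^4$, define the affine line
$$
\Pi(b)=\{(b_1,\ \alpha,\ b_2+\alpha b_0,\ b_3+\alpha b_0^2)\mid\alpha\in\mathbb F_p\}.
$$
These lines come from Wenger's graphs without short cycles [Wen91], with one coordinate added. We use four properties.

(a) If $b\ne b'$, then $\Pi(b)$ and $\Pi(b')$ share at most one point. They are disjoint if $b_0=b'_0$.

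(b) All points of $\Pi(b)$ have the same initial coordinate.

(c) If each two of three distinct points lie on one of these lines, then all three lie on one of them. Otherwise we would have a triangle whose sides have distinct directions $(0,1,\zeta,\zeta^2)$. But three such vectors are linearly independent.

(d) For every point $x$ and every $\zeta$, there is a $b$ with $b_0=\zeta$ and $x\in\Pi(b)$.

**Definition 8.1** *The* ring *$R$ contains a separate copy of $M$, called a* cell, *for each $(i,b)\in\mathbb Z_m\times\mathbb F_p^4$. The cells with first index $i$ form* layer $i$. *The* apex *$A_c$ of the cell $c=(i,b)$ is the union, over $x\in\Pi(b)$, of the copies of $T_{b_0}$ in the cells $(i-1,x)$. We add edges to make $A_c$ a clique and to join it completely to $c$. A copy in layer $i$ of a vertex $v$ of $M$ gets the list $L(v)\cup\{i,i+1\}$.*

Ports are cliques, so each cell is an induced subgraph of $R$. Every apex is nonempty. By (d), every port of a cell in layer $i$ lies in the apex of some cell in layer $i+1$.

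**Observation 8.1** *Every clique of $R$ lies in $A_c\cup c$ for some cell $c$.*

**Proof:** Since $m\ge4$, a clique $Q$ lies within two consecutive layers.

Suppose $Q$ lies in one layer and meets at least two cells. An edge between two cells of this layer belongs to an apex whose line contains both of their indices. By (a) and (c), it is the same apex for all such edges of $Q$. These edges cover $Q$, so $Q$ lies in that apex.

Suppose $Q$ meets layers $i-1$ and $i$. Each of its vertices in layer $i-1$ lies in the apex of every cell of layer $i$ that $Q$ meets. If there were two such cells $(i,b)$ and $(i,b')$, then $\Pi(b)$ and $\Pi(b')$ would meet, and (a) would give $b_0\ne b_0'$. But these cells are joined by an edge, so (b) gives $b_0=b_0'$. Thus there is only one such cell $c$, and $Q\subseteq A_c\cup c$. □

**Lemma 8.2** *Under the hypotheses of Lemma 7.2, if $\delta(\Gamma)\ge j$, then $\delta(R)\ge j+1$.*

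**Proof:** Suppose $w$ is an objective function for $R$ of dimension at most $j$. Choose a cell $c$ whose apex $A$ has the largest value among all apexes.

By Lemma 4.2, we can choose in each block of $c$ a clique $G$ of size $j$ with $w(G)=w(A\cup G)$. By Lemma 7.2, some joint of $c$ has only chosen cliques as its parts. Lemma 4.3 gives a port $T$ and a part $G$ of this joint with $w(T)=w(T\cup G)$. The port lies in the apex $A'$ of a cell in the next layer. Therefore
$$
w(A)\le w(A\cup G)=w(G)\le w(T\cup G)=w(T)\le w(A').
$$
By the choice of $A$, equality holds throughout. Each two consecutive sets in this chain are nested, so Locality gives $A\sim A'$.

The apex $A'$ also has the largest value. Repeating the argument gives an apex $A''$, one layer further on, with $A'\sim A''$. By Observation 4.1, $w(A\cup A'')=w(A)\neq\Omega$. But $A$ and $A''$ are nonempty and lie two layers apart, and $m\ge4$. So $A\cup A''$ is not a clique, a contradiction. □

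**Lemma 8.3** *If $\Gamma$ is flexible and $\Phi$ is satisfiable, then $R$ is flexible.*

**Proof:** A *state* assigns to each cell $c$ a subcomplex $N_c$ of $c$ and a subset $A'_c\subseteq A_c$, subject to the condition that $A'_{c'}\cap c\in N_c$ for all cells $c$ and $c'$. The *piece* of $c$ consists of the sets $F\cup G$ with $F\subseteq A'_c$ and $G\in N_c$. The complex of the state is the union of the pieces. By Observation 8.1, $R$ is the complex of the state with $N_c=c$ and $A'_c=A_c$. We use two moves.

*Shrinking a cell.* Suppose $N_c\searrow_dN$, and replacing $N_c$ by $N$ gives a state. Then the replacement can be carried out by $d$-collapses of the whole complex. Indeed, a free face $B$ in the sequence is not in $N$, so it lies in no $A'_{c'}$. All faces containing $B$ therefore belong to the piece of $c$. If $F$ is its unique maximal face in the cell, then $A'_c\cup F$ is its unique maximal face in the whole complex.

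*Shrinking an apex.* Suppose $N_c$ is 2-collapsible and $s\in A'_c$. Then $A'_c$ can be replaced by $A'_c-s$ using 3-collapses, and using 2-collapses if $N_c=\{\emptyset\}$. To see this, let $c^-$ be the cell containing $s$. A face containing $s$ and a vertex of $c$ belongs only to the piece of $c$. By (a), so does a face containing $s$ and a vertex of $A'_c\setminus c^-$. Take a sequence of 2-collapses from $N_c$ to $\{\emptyset\}$. For each of its free faces $B$, with maximal face $F$, collapse at $B+s$, whose unique maximal face is $A'_c\cup F$. Then collapse at the edges $\{s,v\}$, for $v\in A'_c\setminus c^-$, one at a time. The remaining faces of the piece that contain $s$ are subsets of $A'_c\cap c^-$, and these belong to $N_{c^-}$. So we have reached the complex of the new state.

Fix a label $a$ and put $S=S_a(R)$. This set consists of layers $a-1$ and $a$, together with the copies of $S_a(M)$ in the other layers. Renumber the layers cyclically so that these two are layers $m-1$ and $0$. Using Lemma 7.3, proceed as follows.

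1. Shrink each cell of layer $0$ to $M^\circ$. This is allowed because $M^\circ$ contains every port. Since $M^\circ$ is 2-collapsible, we can then empty the apexes of these cells.
2. No remaining apex meets layer $m-1$. Shrink its cells to $\{\emptyset\}$, and remove the vertices of $S$ from their apexes.
3. For $i=m-2,\dots,1$, shrink the cells of layer $i$ to $M-S_a(M)$. This is allowed because $S$ has already been removed from the apexes of the cells in layer $i+1$. Since $M-S_a(M)$ is 2-collapsible, we can then remove $S$ from the apexes of the cells in layer $i$.
4. No remaining apex meets layer $0$. Shrink its cells to $\{\emptyset\}$.

The resulting state has $N_c=c-S$ and $A'_c=A_c\setminus S$ for every $c$. Hence $R\searrow_3R-S$.

Finally, for $i=m-1,\dots,1$, shrink the cells of layer $i$ to $\{\emptyset\}$ and then empty their apexes. Every $N_c$ is now 2-collapsible, so these moves use only 2-collapses. Thus $R-S\searrow_2\{\emptyset\}$. □

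## 9 Hardness of recognition

**Proof of the Main Theorem:** Convert a 3SAT formula of size $n$ into a label cover instance $\Phi$, with $\epsilon=1/(4D^7)$. Let $\Gamma_1$ consist of two nonadjacent vertices with empty lists. For $j=1,\dots,D$, build the cell graph from $\Gamma_j$ and $j$, and let $\Gamma_{j+1}$ be its ring. If some round has no pattern, stop and output $\Gamma_1$. Otherwise output $\Gamma_{D+1}$. The lists of $\Gamma_j$ have size at most $2(j-1)$.

Suppose the formula is satisfiable. The graph $\Gamma_1$ is flexible, and by Lemma 8.3 so is every $\Gamma_j$ that we construct. The output is therefore 3-collapsible, and has $\delta\le3$ by Lemma 5.1.

Suppose the formula is unsatisfiable. We show that $\delta(\Gamma_j)\ge j$ for all $j\le D+1$. If $\Gamma_1$ had an objective function of dimension zero, neither vertex would violate $\emptyset$, and Observation 4.1 would make the two vertices a clique. So $\delta(\Gamma_1)\ge1$. If $\delta(\Gamma_j)\ge j$ and $j\le D$, then $\Gamma_j$ has a clique of size $j$, and the hypotheses of Lemma 7.2 hold. So a pattern exists, and Lemma 8.2 gives $\delta(\Gamma_{j+1})\ge j+1$. The output has $\delta>D$.

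To output a set system, we need a list of cliques that includes the maximal ones. We maintain one through the rounds. By Observation 7.1, a list for $M$ consists of the lists for the blocks and of the joints. By Observation 8.1, a list for $R$ consists of the sets $A_c\cup Q$, with $Q$ on the list for the cell $c$.

Let $N_j\ge2$ bound $D$, $m$, the size of $\Phi$, and the numbers of vertices and listed cliques of $\Gamma_j$. There are at most $N_j^{(j+1)^2}$ patterns, so $q\le N_j^{2^{O(D)}}$. The cell graph has $tq^{t-1}|U|$ blocks, $q^t$ joints and at most $(qj)^t$ ports. The ring has $mp^4$ cells. One round therefore takes time and space $N_j^{2^{O(D)}}$, and the whole reduction takes time
$$
n^{2^{O(D^2)}}.\tag{2}
$$
This is polynomial for fixed $D$. □

**Proof of Corollary 3.2:** On the class of systems with $\delta\le3$, the function $\kappa$ is bounded by some $c$. On the class with $\kappa\le c$, the function $\delta$ is bounded by some $D\ge3$. The test $\kappa\le c$ then separates the two cases of the Main Theorem. □

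**Proof of Corollary 3.3:** Hardness follows by taking $D=d$. For membership in NP, guess a ranking, with ties allowed, of the intersecting subfamilies of size at most $d$. For intersecting $G$, let $w(G)$ be the largest rank of such a subfamily of $G$. Otherwise let $w(G)=\Omega$. This function is monotone, and its intersecting bases have size at most $d$. Up to renaming values, every objective function of dimension at most $d$ arises in this way.

For each ranked $B$, put $C(B)=\{h\mid w(B+h)=w(B)\}$, and check that $w(C(B))=w(B)$. This takes polynomial time. The condition is necessary for Locality by Observation 4.1. It is also sufficient. Suppose $F\subseteq G$ have the same value, other than $\Omega$, and choose a ranked $B\subseteq F$ of that value. Then $G\subseteq C(B)$, and both $F$ and $G$ have violators $H\setminus C(B)$.

For the second statement, take $D=\lfloor\sqrt{\log\log n}\rfloor$ for large $n$. By (2), the reduction takes quasi-polynomial time. So $\log\log|H|=O(\log\log n)$, and $D\ge\gamma\sqrt{\log\log|H|}$ for an absolute constant $\gamma>0$. □

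**Proof of Corollary 3.4:** By Lemma 5.1, a graph with $\delta>D$ is not $D$-collapsible. The maximal cliques can be read off from the list that the reduction maintains. □

## 10 Monotonicity without Locality

For the facets of the $n$-cube, even a function with the weaker properties of Theorem 3.5 needs a basis of size $n$. A smaller basis of the largest value below $\Omega$ could be extended by either of two opposite facets without changing its value. Our graphs have large dimension for a different reason.

**Definition 10.1** *A* guide *for a graph is a sequence of pairs of cliques $(B_i,C_i)$, with $2\le|B_i|\le3$, that has the following property. Every clique $G$ with at least two vertices contains some $B_i$, and $G\subseteq C_i$ for the first such $i$.*

**Lemma 10.1** *If $\Gamma$ has a guide, then so does $R$, whether or not $\Phi$ is satisfiable.*

**Proof:** List all pairs of the following six types, one type after another. Here $c$ ranges over the cells and $J$ over the joints of $c$.

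1. $B$ is a triple in $J$ that meets exactly two blocks, and $C=A_c\cup J$.
2. $(B,C)$ runs in order through the guide for a block of $c$, with $A_c$ added to $C$.
3. $B$ consists of a crossing edge of $J$ and a vertex of $A_c$, and $C=A_c\cup J$.
4. $B$ consists of a vertex $v\in c$ and a vertex of $A_c$, and $C=A_c+v$.
5. $B$ consists of two vertices of $A_c$ from different cells, and $C=A_c$.
6. $B$ is a crossing edge of $J$, and $C=J$.

Suppose a clique $G$ has two vertices in one block of a cell $c$. An apex has at most one vertex in each block, so Observation 8.1 gives $G\subseteq A_c\cup c$. For the same reason, any $B\subseteq G$ of type 1 or 2 lies in $c$. If $G\cap c$ meets another block, it lies in a unique joint, and the first $B\subseteq G$ has type 1 for this joint. Otherwise the first $B\subseteq G$ comes from the guide for the block. In both cases $G\subseteq C$.

Now suppose $|G|\ge2$ and $G$ has at most one vertex in each block, so that types 1 and 2 do not apply. If $G$ meets two layers, write $G\subseteq A_c\cup c$. The first applicable type is 3 when $|G\cap c|\ge2$, and 4 otherwise. If $G$ lies in one layer, the first applicable type is 5 when $G$ meets at least two cells, and 6 otherwise. In each case the cell, joint or apex involved is determined by $G$, by Observations 7.1 and 8.1 and property (a), and $G\subseteq C$. □

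**Proof of Theorem 3.5:** We may assume $D\ge3$. Run the reduction on any unsatisfiable formula, so that $\delta(\Gamma_{D+1})>D$. The empty sequence is a guide for $\Gamma_1$, so $\Gamma_{D+1}$ has a guide by Lemma 10.1. Append to it the pair $(\{v\},\{v\})$ for every vertex $v$, and then $(\emptyset,\emptyset)$.

For a clique $G$, put $w(G)=-i$, where $i$ is the first index with $B_i\subseteq G$. Give all other sets the value $\Omega$. This function is monotone, and each intersecting basis is one of the $B_i$. All cliques of value $-i$ lie in $C_i$, so a point common to the members of $C_i$ serves for all of them. □

## 11 Concluding Remarks

We do not know whether the Main Theorem holds with $\delta\le2$ as its first case. Unless P = NP, such a result cannot rest on 2-collapsibility, so it would have to use degenerate objective functions. We also do not know the true size of the gap in Corollary 3.3. Our bound is limited by the large power to which each round raises the size of the graph.

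The set systems constructed here are combinatorial, and our results do not rule out a good characterization within a restricted geometric class. They do show that, unless NP = coNP, any such characterization must use the restriction. A bound on the Helly number will not suffice, even when that bound is two.

## References

[A94] Nina Amenta. Helly-type theorems and generalized linear programming, *Discrete and Computational Geometry* 12 (1994), pages 241–261.

[ALMSS98] Sanjeev Arora, Carsten Lund, Rajeev Motwani, Madhu Sudan and Mario Szegedy. Proof verification and the hardness of approximation problems, *Journal of the ACM* 45 (1998), pages 501–555.

[AS98] Sanjeev Arora and Shmuel Safra. Probabilistic checking of proofs: a new characterization of NP, *Journal of the ACM* 45 (1998), pages 70–122.

[BNS92] László Babai, Noam Nisan and Mario Szegedy. Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs, *Journal of Computer and System Sciences* 45 (1992), pages 204–232.

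[C95] Kenneth L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small, *Journal of the ACM* 42 (1995), pages 488–499.

[F98] Uriel Feige. A threshold of ln $n$ for approximating set cover, *Journal of the ACM* 45 (1998), pages 634–652.

[GMRS08] Bernd Gärtner, Jiří Matoušek, Leo Rüst and Petr Škovroň. Violator spaces: structure and algorithms, *Discrete Applied Mathematics* 156 (2008), pages 2124–2141.

[M09] Jiří Matoušek. Removing degeneracy in LP-type problems revisited, *Discrete and Computational Geometry* 42 (2009), pages 517–526.

[MSW96] Jiří Matoušek, Micha Sharir and Emo Welzl. A subexponential bound for linear programming, *Algorithmica* 16 (1996), pages 498–516.

[R98] Ran Raz. A parallel repetition theorem, *SIAM Journal on Computing* 27 (1998), pages 763–803.

[SW92] Micha Sharir and Emo Welzl. A combinatorial bound for linear programming and related problems, *Proceedings of STACS 1992*, Lecture Notes in Computer Science 577, pages 569–579.

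[T10] Martin Tancer. $d$-collapsibility is NP-complete for $d\ge4$, *Chicago Journal of Theoretical Computer Science* (2010). arXiv:0808.1991.

[Weg75] Gerd Wegner. $d$-collapsing and nerves of families of convex sets, *Archiv der Mathematik* 26 (1975), pages 317–321.

[Wen91] Rephael Wenger. Extremal graphs with no $C^4$'s, $C^6$'s, or $C^{10}$'s, *Journal of Combinatorial Theory, Series B* 52 (1991), pages 113–116.
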